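# Locally private welfare estimation with many treatment arms: random contrasts and a threshold at log² d arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of treatment arms affects locally private estimation of first-best welfare. The trial has $d$ uniform strata, $K$ uniformly assigned arms, and binary outcomes with means in $[1/4,3/4]$. Each of $n$ participants sends one $\varepsilon$-private message, with $\varepsilon\le1$. Put $\sigma^2=d^2K^2/(n\varepsilon^2)$ and $L=\log(ed)$, and fix a small $\eta>0$.

If $K\le L^{2-\eta}$ and $\sigma^2L\le1$, minimax squared error has order $\sigma^2(\log K)^2/L$. A noninteractive procedure attains this order by measuring one publicly drawn contrast of the arms in each stratum. If $K\ge L^{2+\eta}$, the order is $\min\{1,\sigma^2\log K\}$, and a plug-in estimator is optimal. Both converses cover sequential interaction, and honest interval length has the square-root order.

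Shared randomness, which does not affect the two-arm rate, becomes essential. For $K\le L^{2-\eta}$ and $\sigma^2KL\le1$, every noninteractive protocol without it has worst-case squared error at least of order $\sigma^2K^{1/2-\eta}/L$. The results extend to unknown stratum probabilities and give corresponding rates for multiclass Bayes accuracy.

## 1 Introduction

First-best welfare is the mean outcome obtained when every stratum receives its best treatment. A recent study [S] determines how precisely it can be estimated from a locally private trial with two arms. Two findings stand out. Polynomial debiasing improves on the plug-in squared error by a factor $\log d$. Moreover, the optimal order needs neither interaction nor shared randomness.

This paper asks how many arms these findings survive. The logarithmic gain lasts up to about $\log^2d$ arms and then disappears abruptly. Keeping the gain up to that point with noninteractive messages requires shared randomness.

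With $K$ arms and conditional means $\mu_{ja}$, the target is
$$V=\frac1d\sum_{j=1}^d\max_{a\in[K]}\mu_{ja}.$$
Write
$$t=n\varepsilon^2,\qquad \sigma=\frac{dK}{\sqrt t},\qquad L=\log(ed),\qquad \ell=\log(eK).$$
Here $\sigma$ is the noise level of a privately estimated cell mean. For fixed $\eta\in(0,1/2)$, Theorem 1 shows that minimax squared error has order
$$\begin{cases}\sigma^2\ell^2/L,& K\le L^{2-\eta}\ \text{ and }\ \sigma^2L\le1,\\[2pt] \min\{1,\sigma^2\ell\},& K\ge L^{2+\eta}.\end{cases}$$
This holds for noninteractive protocols with a public seed and for sequentially interactive protocols. Theorem 2 treats noninteractive protocols without a seed.

To compare the classes, let $d\to\infty$ with $K=L^{\kappa+o(1)}$ and $\sigma^2KL\le1$. Minimax squared error divided by $\sigma^2$ is then as follows.

| Protocol class | $0\le\kappa<2$ | $\kappa>2$ |
|---|---|---|
| Noninteractive, no public seed | $L^{\kappa/2-1+o(1)}$ | $L^{o(1)}$ |
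| Noninteractive with a public seed, or sequential | $L^{-1+o(1)}$ | $L^{o(1)}$ |

Without a seed the exponent is continuous in $\kappa$. With a seed it jumps at $\kappa=2$.

The gain from a seed comes from a feature of local privacy. A sum $\sum_a v_a\mu_{ja}$ with $|v_a|\le1$ can be measured at the same noise level $\sigma$ as a single arm mean, provided the participants agree on $v$ beforehand. We approximate the maximum by a trigonometric polynomial with roughly $e^{\sqrt K}$ frequencies and give each stratum one frequency at random. Averaging over strata recovers welfare when there are far more strata than frequencies. The converse shows that the resulting threshold binds for every sequential protocol.

Sections 2 and 3 give related work and the model. Section 4 presents the procedure and main results, and Section 5 gives extensions and limitations. The appendices contain the proofs.

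## 2 Related work

**Welfare and optimal values.** The closest work is [S], whose model and criteria we extend. Its dense-regime rate $d^2/(tL)$ is the case $K=2$ of Theorem 1. We use two of its lower-bound results, stated in Appendix C. Optimal-value estimation without privacy has been studied for linear contextual bandits by Kong, Valiant and Brunskill [2020] and Lee et al. [2023].

**Nonsmooth estimation and approximation.** Trigonometric approximation with debiased exponentials goes back to Lepski, Nemirovski and Spokoiny [1999]. Cai and Low [2011] develop the polynomial counterpart. Our approximation uses the Chebyshev polynomial for the OR function [Nisan and Szegedy, 1994], and sampling Fourier terms follows Bruck and Smolensky [1992]. Our priors compose two moment-matching constructions, in the manner of dual block composition [Shi and Zhu, 2009]. The outer one resembles the support-size priors of Wu and Yang [2019].

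**Confidentiality and shared randomness.** Butucea and Issartel [2021] and Issartel [2026] study locally private estimation of functionals that are sums over single cells. Welfare instead couples $K$ cells, and our many-arm converse uses priors that are dependent within a stratum. Acharya et al. [2019] show that public randomness helps private identity testing.

Our sequential converse borrows three ideas: the one-bit reduction of Bassily and Smith [2015], spikes in a Gaussian background as in Andoni et al. [2013], and the follow-the-regularized-leader potential [Shalev-Shwartz, 2012]. Its main new step is a bound for complex product mixtures under adaptive measurements (Lemma 8).

## 3 Multi-arm trials, local privacy, and welfare

Throughout, $n,d,K\ge2$, $0<\varepsilon\le1$, and $\eta\in(0,1/2)$ is fixed. Positive constants $c,C$ depend at most on $\eta$. For a signed or complex measure, $\|\cdot\|$ is the total variation norm. For probability laws, $\mathrm{TV}(P,P')=\|P-P'\|/2$.

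### 3.1 Trial population and welfare

**Definition 1 (Multi-arm causal class).** The stratum $X$ is uniform on $[d]$. The potential outcomes $Y^1,\dots,Y^K$ are binary, with $\mu_{ja}=\mathbb E[Y^a\mid X=j]\in[1/4,3/4]$. The assignment $A$ is uniform on $[K]$ and independent of the stratum and the potential outcomes. Participants hold independent copies of $(X,A,Y)$, where $Y=Y^A$.

### 3.2 Private collection and statistical criteria

**Definition 2 (Protocol classes).** In the sequential class SI, participant $i$ sends one message in a standard Borel space. Its kernel $Q_i$ may depend on an independent public seed and on earlier messages. For every seed and history, $Q_i(\cdot\mid o)\le e^\varepsilon Q_i(\cdot\mid o')$ for all complete records $o,o'$. The noninteractive class NI forbids dependence on earlier messages. The private-coin class PC also forbids a public seed. The analyst may always randomize.

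**Definition 3 (Risk and honest length).** For a class $\mathcal C$, let $\mathfrak R_{\mathcal C}$ be the minimax squared error for $V$ over protocols and estimators. Let $\mathfrak H_{\mathcal C}$ be the minimax expected length of connected intervals that cover $V$ with probability at least $0.90$ at every law. We say that $\mathcal C$ *has order* $\rho$ if both $\mathfrak R_{\mathcal C}$ and $\mathfrak H_{\mathcal C}^2$ lie in $[c\rho,C\rho]$.

Markov's inequality gives $\mathfrak H_{\mathcal C}^2\le40\,\mathfrak R_{\mathcal C}$. It therefore suffices to bound risk from above and length from below.

### 3.3 The signed experiment

Put $S=2Y-1$. For any law $p$ of $(X,A,S)$, define
$$\theta_{ja}=dK\{p(j,a,1)-p(j,a,-1)\},\qquad F(\theta)=\frac1d\sum_j\max_a\theta_{ja}.\tag{1}$$
In the causal class, $\theta_{ja}=2\mu_{ja}-1$ and
$$p(j,a,s)=\frac{1+s\theta_{ja}}{2dK},\qquad V=\frac{1+F(\theta)}2.$$
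The parameter ranges over all of $[-1/2,1/2]^{d\times K}$. We work with $F$ and write $\theta_j\in\mathbb R^K$ for row $j$.

## 4 Minimax precision and a random-contrast procedure

### 4.1 Private messages and the welfare procedure

We use the sign-vector channel of [S], allowing fractional signs.

**Definition 4 (Sign-vector channel).** Let $\delta=\tanh(\varepsilon/2)$ and let $\mathcal I$ be a finite set. On input $(x,s)\in\mathcal I\times[-1,1]$, release $z\in\{-1,1\}^{\mathcal I}$ with probability $2^{-|\mathcal I|}(1+\delta sz_x)$.

Likelihood ratios are at most $(1+\delta)/(1-\delta)=e^\varepsilon$. Coordinate $y$ has conditional mean $\delta s\mathbf 1\{x=y\}$. The product of two distinct coordinates has mean zero.

**Algorithm 1 (One random contrast per stratum).**

1. Set $m=\lfloor n/2\rfloor$, $b=dK/\delta$ and $\sigma_0=b/\sqrt m$, so that $\sigma\le\sigma_0\le7\sigma$. Set
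$$w=4\sigma_0\sqrt L,\qquad \omega=\frac{\sqrt L}{8\sigma_0},\qquad D=\lceil\sqrt K\log(2L)\rceil.$$
Let $\Xi$ be the set of vectors in $\big(\frac{\pi}{4w}\mathbb Z\cap[-\omega,\omega]\big)^K$ with at most $D$ nonzero coordinates.

2. Use the public seed to draw $\xi_1,\dots,\xi_d$ independently and uniformly from $\Xi$.

3. Each of $m$ pilot participants applies the channel with $\mathcal I=[d]\times[K]$ to $((X,A),S)$. Let $\tilde\theta_{ja}$ be $b$ times the average of coordinate $(j,a)$. Put
$$M_j=\max_a\tilde\theta_{ja},\qquad \mathcal A_j=\{a:\tilde\theta_{ja}\ge M_j-2w\}.$$

4. Each of $m$ other participants applies the channel with $\mathcal I=[d]$ to $(X,\,S\xi_{X,A}/\omega)$. From these messages $Z_i$, form
$$\hat e_j=\prod_{i=1}^m\Big(1+\frac{\mathrm i\,\omega bZ_{ij}}m\Big).$$

5. With the coefficients $c_{\mathcal A}(\xi)$ of Lemma 1, put $c_j(\xi)=c_{\mathcal A_j}(\xi)e^{-\mathrm iM_j\langle\xi,\mathbf 1\rangle}$. Output
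$$\hat F=\frac1d\sum_j\Big\{M_j+|\Xi|\operatorname{Re}\big[c_j(\xi_j)\hat e_j\big]\Big\}.$$

Only the analyst uses the pilot, so collection is noninteractive. The *plug-in estimator* is $d^{-1}\sum_jM_j$, and it needs no seed.

### 4.2 Precision across arm regimes

**Theorem 1 (Private welfare precision with $K$ arms).**

- **(Few arms.)** If $K\le L^{2-\eta}$ and $t\ge d^2K^2L$, then NI and SI have order
$$\frac{d^2K^2\ell^2}{tL}.$$
Algorithm 1 attains this order when $d$ exceeds a constant depending on $\eta$. The plug-in estimator attains it otherwise.

- **(Many arms.)** If $K\ge L^{2+\eta}$, then for every $t$ the classes PC, NI and SI have order
$$\min\Big\{1,\frac{d^2K^2\ell}{t}\Big\}.$$
The plug-in estimator, clipped to $[-1/2,1/2]$, attains this order.

In the first regime, taking a maximum over $K$ arms costs only a factor $\ell^2$ beyond the cell noise level. In the second, no debiasing or sequential design improves the plug-in order, although $d$ may be far larger than any fixed power of $K$.

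### 4.3 The role of the public seed

**Theorem 2 (Precision without shared randomness).** If $K\le L^{2-\eta}$ and $t\ge d^2K^3L$, then both $\mathfrak R_{\rm PC}$ and $\mathfrak H^2_{\rm PC}$ lie between
$$c\,\frac{\sigma^2K^{1/2-\eta}}{L}\qquad\text{and}\qquad C\,\frac{\sigma^2K^{1/2}\ell^2\log(2L)}{L}.$$

Under these conditions, removing the seed multiplies minimax risk by at least $cK^{1/2-\eta}/\ell^2$. The lower bound allows each participant a different channel. The table in the introduction follows from Theorems 1 and 2 by letting $\eta$ decrease to zero.

### 4.4 Analytical ingredients

From messages that report every arm, we estimate $e^{\mathrm i\langle\xi,\theta_j\rangle}$ with second moment at most $\exp(\sigma_0^2\|\xi\|_2^2)$. A message built for $\xi$ reduces this to $\exp(\sigma_0^2\omega^2)$ whenever $\|\xi\|_\infty\le\omega$. Our frequencies have about $\sqrt K$ nonzero coordinates, which explains the gap between the two theorems.

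The converses use priors under which a rare arm is better than all the others. For few arms, independent moment-matched arm means suffice. For many arms, the proportion of good arms is itself random, and its first $O(L)$ moments agree under the two priors. The transcript law is a polynomial in this proportion. We show that the polynomial stays bounded on a complex disc, so its high-order coefficients are exponentially small.

## 5 Bayes-accuracy estimation and interpretation

### 5.1 Unknown strata and the full simplex

The upper bounds hold for arbitrary record laws, which gives two extensions. For a law $p$ on $d$ feature values and $2K$ classes, the Bayes accuracy is $\sum_j\max_y p(j,y)$.

**Theorem 3 (Unknown strata and Bayes accuracy).**

- **(Unknown strata.)** Theorems 1 and 2 remain true when the stratum probabilities $p_j$ are arbitrary and unknown, with $V=\sum_jp_j\max_a\mu_{ja}$.

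- **(Bayes accuracy.)** Consider estimating Bayes accuracy over all laws on $[d]\times[2K]$. If $K\le L^{2-\eta}$ and $t\ge d^2K^2L$, then NI and SI have order $d^2\ell^2/(tL)$. If $K\ge L^{2+\eta}$ and $t\ge d^2K^2\ell$, they have order $d^2\ell/t$.

### 5.2 Limitations and future work

We do not determine the order in the window $K=L^{2+o(1)}$, or for few arms when $t<d^2K^2L$. The two bounds in Theorem 2 differ by $K^\eta$ and logarithmic factors. Assignment is uniform and each participant speaks once, so adaptive assignment and repeated interaction are not covered. The constants are conservative, and the guarantee for Algorithm 1 applies only at very large $d$.

# Appendices

## A Approximation and private-character bounds

### A.1 Sparse approximation of the maximum

**Lemma 1 (Sparse trigonometric approximation).** Let $w,\omega>0$ be arbitrary, and define $D$ and $\Xi$ as in Algorithm 1. For each nonempty $\mathcal A\subseteq[K]$ there is a real function
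$$f_{\mathcal A}(x)=\sum_{\xi\in\Xi}c_{\mathcal A}(\xi)e^{\mathrm i\langle\xi,x\rangle}$$
with $|f_{\mathcal A}|\le12w$ and $|c_{\mathcal A}(\xi)|\le12w$. Whenever $|x_a|\le3w$ for all $a\in\mathcal A$, it satisfies
$$\Big|f_{\mathcal A}(x)-\max_{a\in\mathcal A}x_a\Big|\le\frac{C\ell}\omega+\frac{8w}L.$$

*Proof.* 1. *Smoothing.* Let $r=\lceil\ell\rceil\ge2$, and let $\zeta'$ have density proportional to $(\sin y/y)^{2r}$. The normalizing integral is at least $2\sin^{2r}1$, so
$$\mathbb E|\zeta'|^{2r-2}\le\frac{\pi}{2\sin^{2r}1}.$$
Let $\zeta_1,\dots,\zeta_K$ be independent copies of $2r\zeta'/\omega$. Their characteristic function vanishes outside $[-\omega,\omega]$. Also,
$$\mathbb E\max_a|\zeta_a|\le\big(K\,\mathbb E|\zeta_1|^{2r-2}\big)^{1/(2r-2)}\le C\ell/\omega.$$

2. *Approximating OR.* With $\mathcal T_D$ the Chebyshev polynomial, put
$$\mathsf p(N)=1-\mathcal T_D\Big(\frac{K+1-2N}{K-1}\Big)\Big/\mathcal T_D\Big(\frac{K+1}{K-1}\Big).$$
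The denominator equals $\cosh(2D\operatorname{artanh}K^{-1/2})\ge L$. Hence $|\mathsf p(N)-\mathbf 1\{N\ge1\}|\le1/L$ for $N=0,\dots,K$.

3. *Construction.* Let $[y]\in(-4w,4w]$ be $y$ modulo $8w$. Define
$$f_{\mathcal A}(x)=-4w+\int_{-4w}^{4w}\mathbb E\,\mathsf p\big(\#\{a\in\mathcal A:[x_a+\zeta_a]>u\}\big)\,du.$$
Expand $\mathsf p$ in the indicators, which are idempotent and independent. The integrand becomes a combination of products of at most $D$ functions $\Pr([x_a+\zeta_a]>u)$ with distinct $a$. Each of these is $8w$-periodic in $x_a$, with spectrum in $[-\omega,\omega]$. So the spectrum of $f_{\mathcal A}$ lies in $\Xi$.

4. *Error.* Step 2 gives $|f_{\mathcal A}(x)-\mathbb E\max_{a\in\mathcal A}[x_a+\zeta_a]|\le8w/L$ for every $x$. This bounds $f_{\mathcal A}$, and hence its Fourier coefficients, by $12w$. If $|x_a|\le3w$, then $|[x_a+\zeta_a]-x_a|\le7|\zeta_a|$, because wrapping requires $|\zeta_a|\ge w$. Step 1 completes the proof. ∎

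### A.2 Private characters and dependence across strata

**Lemma 2 (Averages of private characters).** Let $W_1,\dots,W_m$ be i.i.d. in $\mathbb R^d$ with mean $y$, and let $(p_j)$ be a probability vector. Suppose that
$$\mathbb EW_{1j}^2\le\frac{mL}{64},\qquad y_j^2\le\frac{mLp_j^2}{64},\qquad \mathbb EW_{1j}W_{1j'}=0\quad(j\ne j').$$
Put $\hat e_j=\prod_i(1+\mathrm iW_{ij}/m)$. For all complex numbers $z_j$ with $|z_j|\le1$,
$$\mathbb E\Big|\frac1d\sum_jz_j(\hat e_j-e^{\mathrm iy_j})\Big|^2\le\frac{Ce^{L/64}}d.$$

*Proof.* Expand the square. Since $\mathbb E|\hat e_j|^2\le e^{L/64}$, each diagonal term is at most $4e^{L/64}$.

For real $v$, put $R(v)=(1+\mathrm iv/m)^m-e^{\mathrm iv}$. Telescoping gives $|R(v)|\le\frac{v^2}{2m}e^{v^2/(2m)}$. For $j\ne j'$, the vanishing cross moment gives
$$\mathbb E(\hat e_j-e^{\mathrm iy_j})\overline{(\hat e_{j'}-e^{\mathrm iy_{j'}})}=R(y_j-y_{j'})-R(y_j)e^{-\mathrm iy_{j'}}-e^{\mathrm iy_j}\overline{R(y_{j'})}.$$
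This has modulus at most $Le^{L/128}(p_j+p_{j'})$. The off-diagonal terms therefore sum to at most $2dLe^{L/128}\le Cde^{L/64}$. ∎

### A.3 Risk calibration

**Proposition 1 (Upper bounds for arbitrary record laws).** Let $(X,A,S)$ have any law, and define $F$ by (1). The plug-in estimator has risk at most $C\sigma^2\ell$. If
$$D\log(2KL)\le L/32,\tag{2}$$
then Algorithm 1 has risk at most $C\sigma^2\ell^2/L$, and some PC procedure has risk at most $C\sigma^2\ell^2D/L$.

*Proof.* 1. *Pilot.* Put $\Upsilon_j=\max_a|\tilde\theta_{ja}-\theta_{ja}|$. Hoeffding's inequality gives $\Pr(\Upsilon_j>x)\le2Ke^{-x^2/(2\sigma_0^2)}$, so $\mathbb E\Upsilon_j^4\le C\sigma^4\ell^2$. This proves the plug-in bound.

2. *Approximation.* Put
$$g_j=M_j+f_{\mathcal A_j}(\theta_j-M_j\mathbf 1)=M_j+\sum_{\xi\in\Xi}c_j(\xi)e^{\mathrm i\langle\xi,\theta_j\rangle}.$$
If $\Upsilon_j\le w$, then $\mathcal A_j$ contains a best arm and $|\theta_{ja}-M_j|\le3w$ on $\mathcal A_j$. Lemma 1 then gives $|g_j-\max_a\theta_{ja}|\le C\sigma\ell/\sqrt L$.

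Otherwise the error is at most $13\Upsilon_j$. By (2), this event has probability at most $2Ke^{-8L}\le2e^{-7L}$. Cauchy–Schwarz and convexity yield
$$\mathbb E\Big(\frac1d\sum_jg_j-F\Big)^2\le\frac{C\sigma^2\ell^2}L.$$

3. *Sampling.* Each coordinate grid has at most $2L$ points, so $|\Xi|\le(2KL)^D\le e^{L/32}$. Given the pilot and seed, $W_{ij}=\omega bZ_{ij}$ satisfies Lemma 2 with $y_j=\langle\xi_j,\theta_j\rangle$ and $p_j=\Pr(X=j)$. That lemma controls the effect of replacing $\hat e_j$ by $e^{\mathrm iy_j}$ in $\hat F$.

After this replacement, the summands are independent given the pilot. They have means $g_j$ and variances at most $(12w|\Xi|)^2$. Therefore
$$\mathbb E\Big(\hat F-\frac1d\sum_jg_j\Big)^2\le\frac{Cw^2|\Xi|^2e^{L/64}}d\le\frac{C\sigma^2}L.$$

4. *Without a seed.* Replace $\omega$ by $\omega/\sqrt D$, and use the pilot channel in both blocks. For each fixed $\xi\in\Xi$, the variables $W_{ij}=b\sum_a\xi_aZ_{i,(j,a)}$ satisfy Lemma 2, because $\mathbb EW_{ij}^2=b^2\|\xi\|_2^2\le mL/64$. Call the resulting products $\hat e_j(\xi)$, and average $M_j+\operatorname{Re}\sum_\xi c_j(\xi)\hat e_j(\xi)$ over $j$. Minkowski's inequality over $\xi$ gives the bound of step 3. The approximation bound of step 2 grows by a factor of at most $D$. ∎

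## B Sequential contraction and decision lower bounds

In this appendix and the next, $D$ is a degree chosen anew in each argument.

### B.1 From separated priors to interval length

**Lemma 3 (Stratumwise separation).** Fix a protocol, $v\in\mathbb R$ and $h>0$. For each $j$, let $\pi_{0j},\pi_{1j}$ be priors for $\theta_j$ on $[-1/2,1/2]^K$ with
$$\mathbb E_{\pi_{0j}}\big(\max_a\theta_{ja}-v\big)_+\le\frac h{100},\qquad \mathbb E_{\pi_{1j}}\big(v+h-\max_a\theta_{ja}\big)_+\le\frac h{100}.$$
Suppose the seed-transcript mixtures under $\bigotimes_j\pi_{0j}$ and $\bigotimes_j\pi_{1j}$ are within total variation $1/4$. Then every honest interval for $F$ has worst-case expected length at least $h/5$.

The proximity condition holds if, for each $j$ and all fixed values of the other rows, the two mixtures over row $j$ are within $1/(4d)$.

*Proof.* By convexity and Markov's inequality, $F\le v+h/4$ with probability at least $0.96$ under the first prior. Likewise, $F\ge v+3h/4$ with probability at least $0.96$ under the second. Under each mixture, the interval meets the corresponding half-line with probability at least $0.86$.

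Under the first mixture, it therefore meets both half-lines with probability at least $0.86+0.61-1=0.47$. Its length is then at least $h/2$. The last assertion follows by changing one row at a time. ∎

### B.2 Priors with rare good arms

For $k\ge2$ and $h>0$, let $l_0,\dots,l_{k-1}$ be the Lagrange polynomials for the nodes $-ih/k$. Define the extrapolation measure
$$\lambda=\delta_h-\sum_{i=0}^{k-1}l_i(h)\delta_{-ih/k}.$$
It has total mass zero. Since $|l_i(h)|\le(2k)^{k-1}/\{i!(k-1-i)!\}$, we have $\|\lambda\|\le11^k$.

The Hermite–Genocchi formula provides a number $\varpi\in(0,(2h)^k]$ and a random variable $U\in[-h,h]$ such that, for every smooth $\varphi$,
$$\int\varphi\,d\lambda=\frac{\varpi}{k!}\,\mathbb E\varphi^{(k)}(U).\tag{3}$$

**Definition 5 (Rare-arm pair).** Probability laws $\nu_0,\nu_1$ form a rare-arm pair with height $h$ and rarity $B$ if $\nu_1(\{h\})\ge1/B$ and
$$\int x_+\,d\nu_0\le\frac h{K^2},\qquad \int(x-h)_+\,d\nu_1\le\frac h{K^2},\qquad \int x_-\,d\nu_i\le2h\quad(i=0,1).$$
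Write $\nu_q=\nu_0+q(\nu_1-\nu_0)$.

Let $x^*$ be the maximum of $N\le K$ independent draws from $\nu_q$, where $q\in[0,1]$. Then
$$\mathbb E_0x^*_+\le\frac hK,\qquad \mathbb E_qx^*_+\le2h,\qquad \mathbb E_q(h-x^*)_+\le3he^{-(N-1)q/B}.\tag{4}$$
For the first two bounds, bound a maximum by a sum. For the third, use $(h-x^*)_+\le(h+(x_1)_-)\mathbf 1\{x_a\ne h\text{ for all }a\ge2\}$.

**Lemma 4 (Moment-matched rare arms).** Let $0<\alpha\le1/2$ and $K\ge K_0(\alpha)$. For every integer $r\ge\ell$ there is a rare-arm pair on $[-1,1]$ with equal moments through degree $r$, height $h\ge c_\alpha\ell/r$, and rarity $B\le e^{5\alpha\ell}$.

*Proof.* Take $k=\lceil\alpha\ell\rceil$, with $K$ large enough that $2\le k\le2\alpha\ell$. Build $\lambda$ at height $h_0=\beta k/r$, where $\beta\in(0,1]$ is chosen below.

Fix a real Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Cauchy–Schwarz and Plancherel give
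$$\int(1+|y|)|\chi^{(k)}(y)|\,dy\le C\|(1+y^2)\chi^{(k)}\|_2\le C3^k.$$
Put $g(y)=\int r\chi(r(y-x))\,\lambda(dx)$. By (3) and $k!\ge(k/e)^k$,
$$\int\Big(1+\frac{|y|}{h_0}\Big)|g(y)|\,dy\le\frac C\beta(6e\beta)^k\le(C\sqrt\beta)^k.$$
Choose $\beta=\beta(\alpha)$ so that this is at most $1/(2K^2)$.

The measure $\Delta=\lambda-g(y)\,dy$ has vanishing Fourier transform on $[-r,r]$. It therefore annihilates $\sin^iy$ for $0\le i\le r$. Its positive and negative parts have a common mass $B\in[1,11^k]$, and $11^k\le e^{5\alpha\ell}$.

Let $\nu_1$ and $\nu_0$ be the images of $\Delta^+/B$ and $\Delta^-/B$ under the sine function. Put $h=\sin h_0\ge h_0/2$. The unit atom at $h_0$ gives $\nu_1(\{h\})\ge1/B$. The other atoms map into $[-h,0]$. The continuous part contributes at most $h/K^2$ to each absolute first moment. ∎

**Lemma 5 (A random proportion of good arms).** Consider a rare-arm pair, with $K\ge1000$, $D\ge1$ and $10^5D^2B<N\le K$. There are laws $\rho_0,\rho_1$ on $[0,1]$, with equal moments through degree $D$, such that $\pi_i=\int\nu_q^{\otimes N}\rho_i(dq)$ satisfy
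$$\mathbb E_{\pi_0}x^*_+\le\frac h{200},\qquad \mathbb E_{\pi_1}(h-x^*)_+\le\frac h{200}.$$
If an observation has law $\sum_sq^s\mathcal P_s$ under the prior $\nu_q^{\otimes N}$, then its laws under $\pi_0$ and $\pi_1$ are within total variation $\sum_{s>D}\|\mathcal P_s\|$.

*Proof.* Put $q_*=(100D)^{-2}$. Let $q_0,\dots,q_D$ be the extremal points of $\mathcal T_D$ transplanted to $[q_*,1]$, with Lagrange polynomials $l_i$. The values $l_i(0)$ sum to one and alternate in sign. Hence
$$\sum_i|l_i(0)|=\cosh(2D\operatorname{artanh}\sqrt{q_*})\le1.001.$$
Let $\rho_0$ and $\rho_1$ be the normalized positive and negative parts of $\delta_0-\sum_il_i(0)\delta_{q_i}$. Their moments agree through degree $D$. Moreover, $\rho_0(\{0\})\ge0.999$ and $\rho_1$ is supported on $[q_*,1]$. The expectation bounds follow from (4). In the difference of the two mixtures, all terms with $s\le D$ cancel. ∎

### B.3 Sequential contraction for a whole stratum

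Fix a stratum $j$, a seed, a history and a reference parameter. Let $P_i^0$ be participant $i$'s message law at that parameter, and define
$$\psi_{ia}=\frac1{2dK}\,\frac{d\{Q_i(\cdot\mid j,a,1)-Q_i(\cdot\mid j,a,-1)\}}{dP_i^0}.$$
Jointly measurable versions exist because the message spaces are standard Borel. Adding $u$ to row $j$ multiplies the message law by $1+\langle\psi_i,u\rangle$.

Almost everywhere, the densities $dQ_i(\cdot\mid o)/dP_i^0$ are within a factor $e^\varepsilon$ of one another, and the smallest is at most one. Thus
$$\int\psi_i\,dP_i^0=0,\qquad \|\psi_i\|_\infty\le\frac{e^\varepsilon-1}{2dK}\le\frac{\varepsilon}{dK}=\frac1{\sigma\sqrt n}.\tag{5}$$

**Definition 6 (Sensing experiment).** A sensing experiment with budget $\alpha$ and parameter $x$ reveals an independent seed and
$$Y_i=\langle v_i,x\rangle+N_i,\qquad i\le n,$$
where the $N_i$ are independent standard normal variables. Each $v_i$ is a function of the seed and $Y_1,\dots,Y_{i-1}$, and $\|v_i\|_\infty^2\le\alpha/n$.

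With $\phi$ the normal density, the observation has density $p_x=\prod_i\phi(y_i-\langle v_i,x\rangle)$ with respect to the seed law and Lebesgue measure.

**Lemma 6 (Gaussian simulation of one stratum).** Fix an SI protocol, a stratum $j$, the other rows of $\theta$, and $0<\alpha\le1$. Put $\gamma=\sigma\sqrt{\alpha/(2\pi)}$. There is a sensing experiment with budget $\alpha$ and a fixed function of its observations with the following property. Whenever $\theta_j=\gamma x\in[-1/2,1/2]^K$, the law of that function is within total variation $2(K\|x\|_\infty)^3/n$ of the seed-transcript law.

*Proof.* Take $\theta_j=0$ as reference. At step $i$, draw $z,z'$ independently from $P_i^0$ and put $u=\langle\psi_i(z),\theta_j\rangle$. By (5), $|u|\le1/4$ and $|u|\le K\|x\|_\infty/\sqrt n$.

Output $z$ with probability $1/2+u$, and $z'$ otherwise. Since $u$ has mean zero, the output has density $1+\langle\psi_i,\theta_j\rangle$. This reproduces the protocol exactly.

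Now replace the coin by the sign of $Y_i$, with $v_i=\sqrt{2\pi}\,\gamma\psi_i(z)$. Generating the public seed and all draws $z,z'$ from the sensing seed gives a sensing experiment with budget $\alpha$. The new coin has success probability $1/2+\int_0^ue^{-\pi y^2}dy$, which is within $\pi|u|^3/3$ of $1/2+u$. The relative entropy between the coins is at most their $\chi^2$ divergence, which is at most $6u^6$. The chain rule and Pinsker's inequality finish the proof. ∎

The next lemma limits the likelihood that can be gained by choosing a sparse perturbation after seeing the data.

**Lemma 7 (Integrated penalized likelihood).** In a sensing experiment with budget $\alpha$ and dimension at most $K$, for every $x$ and $s>0$,
$$\int\sup_u\;p_{x+u}\,e^{-\|u\|_1^2/(2s)}\le e^{4\alpha s\ell}.$$

*Proof.* Put $\varrho=1+1/\ell$, so that $\|u\|_\varrho\le\|u\|_1\le e\|u\|_\varrho$. The function $\frac12\|u\|_\varrho^2$ is $(\varrho-1)$-strongly convex for $\|\cdot\|_\varrho$ [Ball, Carlen and Lieb, 1994]. So $\|u\|_\varrho^2/(2s)$ is strongly convex for $\|\cdot\|_1$ with modulus $1/(e^2s\ell)$.

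Let $U_i$ be the maximum over $u$ of
$$e^{-\|u\|_\varrho^2/(2s)}\prod_{i'\le i}\phi(y_{i'}-\langle v_{i'},x+u\rangle),$$
attained at $u_i$. Then $U_0=1$, and $U_n$ dominates the integrand in the statement.

By strong log-concavity, the objective at step $i-1$ is at most $U_{i-1}\exp\{-\|u-u_{i-1}\|_1^2/(2e^2s\ell)\}$. Put $\vartheta=e^2\alpha s\ell/n$ and $y'=y_i-\langle v_i,x+u_{i-1}\rangle$. The budget constraint gives
$$U_i\le U_{i-1}\sup_{z\in\mathbb R}\phi(y'-z)e^{-z^2/(2\vartheta)}=U_{i-1}\,\phi\big(y'/\sqrt{1+\vartheta}\big).$$
Integrating successively over $y_n,\dots,y_1$ yields $\int U_n\le(1+\vartheta)^{n/2}\le e^{4\alpha s\ell}$. ∎

We now specify the many-arm prior. For $0<\alpha\le1/2$, set
$$k=\lceil\alpha\ell\rceil,\qquad \beta=\tfrac12e^{-13-1/\alpha},\qquad h=\frac{\beta k}{\sqrt\ell},\qquad \tau=\frac h{8\sqrt\ell},\qquad B=4e^{9\alpha\ell}.\tag{6}$$
Take $K$ large enough that $2\le k\le2\alpha\ell$. With $\lambda$ the extrapolation measure at height $h$, put
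$$\nu_0=\frac{\lambda^-}B+\Big(1-\frac{\|\lambda^-\|}B\Big)\delta_0,\qquad \nu_z=\nu_0+\frac{z\lambda}B\quad(z\in\mathbb C).$$
Then $\nu_0,\nu_1$ form a rare-arm pair on $[-h,h]$ with rarity $B$, and $\nu_0$ is supported on $[-h,0]$. Let $G=N(0,\tau^2)$, and let $G'$ be its image under clipping to $[-h/4,h/4]$.

**Lemma 8 (Bounded complex mixtures).** Let $K\ge K_0(\alpha)$, and let $P_x$ be the laws of a $K$-dimensional sensing experiment with budget $\alpha$. Then
$$\Big\|\int P_x\,(\nu_z*G')^{\otimes K}(dx)\Big\|\le30\qquad\text{for all }|z|\le2.$$

*Proof.* 1. *Removing the clipping.* We have $\|\nu_z\|\le2$ and $\|G-G'\|\le4e^{-2\ell}$. So $\nu_z*G'$ equals $\nu_z*G$ plus a remainder of norm at most $1/K$.

Expand the product, and fix the coordinates that receive the remainder. Subtracting their known contributions leaves a sensing experiment in the other coordinates. Also, $\nu_z=\int(\delta_y+z\lambda/B)\,\nu_0(dy)$. Since $4e(1+1/K)^K<30$, it suffices to prove the bound $4e$ for the mixing measure
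$$\bigotimes_a\big\{(\delta_{x_a}+z\lambda/B)*G\big\},$$
in dimension at most $K$, with each $x_a\in[-h,0]$ fixed.

2. *Expansion.* Let $\tilde p(u)=\mathbb E\,p_{x+u+\tau\zeta}$, where $\zeta$ is a standard normal vector. Let $\lambda_a$ be $\lambda$ translated by $-x_a$, which is supported on $[-h,2h]$. The mixture has density
$$\sum_\Omega\Big(\frac zB\Big)^{|\Omega|}I_\Omega,\qquad I_\Omega=\int_{\mathbb R^\Omega}\tilde p(u)\prod_{a\in\Omega}\lambda_a(du_a),$$
where $\Omega$ ranges over sets of coordinates.

Put $\Psi_0=\tilde p(0)$ and $\Psi_s=\sup_u\tilde p(u)e^{-\|u\|_1^2/(2s)}$. Lemma 7, averaged over $\zeta$, gives $\int\Psi_s\le e^{4\alpha s\ell}$.

3. *A representation for each outcome.* Fix the observations and put $J=\sum_iv_iv_i^\top$. The function $\log\tilde p$ is quadratic with Hessian $-H$, where $H=J(I+\tau^2J)^{-1}$. Thus $H_{aa}\le\alpha$ and $H\preceq\tau^{-2}I$.

Let $W\sim N(0,I+H)$. On $\mathbb R^\Omega$, the function $\tilde p(u)e^{-\|u\|_2^2/2}$ is Gaussian in shape. It equals its maximum value times $\mathbb E_We^{\mathrm i\langle W_\Omega,u-\hat u\rangle}$, where $\hat u$ is its maximizer. If $|\Omega|=s$, the maximum value is at most $\Psi_s$, because $\|u\|_1^2\le s\|u\|_2^2$. Hence
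$$|I_\Omega|\le\Psi_s\,\mathbb E_W\prod_{a\in\Omega}|g_a(W_a)|,\qquad g_a(y)=\int e^{u^2/2+\mathrm iyu}\lambda_a(du).$$

4. *Small frequencies cancel.* For all $y$, we have $|g_a(y)|\le11^ke^{2h^2}\le\Gamma$, where $\Gamma=e^{5\alpha\ell}$.

Suppose $|y|\le8\sqrt\ell$. On complex discs of radius $k/\sqrt\ell$ centered in $[-h,2h]$, the integrand defining $g_a(y)$ has modulus at most $e^{13k}$. Formula (3) and Cauchy's estimate give
$$|g_a(y)|\le(2\beta e^{13})^k=e^{-k/\alpha}\le1/K.$$

5. *Few frequencies are large.* Let $N=\#\{a:|W_a|>8\sqrt\ell\}$. Each $W_a$ has variance at most $2$, so $\|W\|_\infty\le4\sqrt\ell$ with probability at least $1/2$. If $N\ge i$, then $W$ is at Euclidean distance at least $4\sqrt{i\ell}$ from that cube. Gaussian concentration gives
$$\Pr(N\ge i)\le\exp\Big(-\frac{8i\ell}{1+\tau^{-2}}\Big)\le4^{-i}.$$
The last step holds for $K\ge K_0(\alpha)$, since $\tau\ge\alpha\beta/8$. Therefore $\mathbb E2^N\le2$.

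6. *Summation.* Steps 3–5 give, for every outcome,
$$\sum_{|\Omega|=s}|I_\Omega|\le\Psi_s\Gamma^s\,\mathbb E_W\prod_a\Big(1+\frac{|g_a(W_a)|}\Gamma\Big)\le\Psi_s\Gamma^s\,e\,\mathbb E2^N\le2e\Psi_s\Gamma^s.$$
After integration, the norm is at most $2e\sum_{s\ge0}(2\Gamma e^{4\alpha\ell}/B)^s=4e$. ∎

## C Proofs of the main results

We use three cited results. The first two concern SI protocols for the paired law $(1+s\vartheta_y)/(2d')$ on $[d']\times\{-1,1\}$, with $\vartheta\in[-1/2,1/2]^{d'}$.

- **(S1)** [S, Lemma 3 and Proposition 1]. Draw the coordinates i.i.d. from either of two laws on $[-\gamma,\gamma]$, $\gamma\le1/2$, whose moments agree through degree $k-1$. The seed-transcript mixtures are within total variation $d'\binom nk^{1/2}(\gamma\varepsilon/d')^k$.

- **(S2)** [S, Theorem 3, which rests on Bernstein's classical theorem on approximating $|x|$]. For $d'=d$, honest intervals for $d^{-1}\sum_j|\vartheta_j|$ have worst-case expected length at least $c\min\{d/\sqrt{tL},1/L\}$.

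- **(BT)** [Bourgain and Tzafriri, 1987]. Let a matrix $M$ have $K$ columns of unit length. Some set of at least $cK/\|M\|_{\rm op}^2$ columns has least singular value at least $c$, where $c>0$ is universal.

### Proof of Theorem 1

1. *Upper bounds.* If $K\le L^{2-\eta}$, condition (2) holds once $L\ge L_0(\eta)$, and Proposition 1 applies. For $L<L_0(\eta)$, the plug-in bound $C\sigma^2\ell$ is already at most $C\sigma^2\ell^2/L$. The clipped plug-in estimator gives the many-arm upper bound.

2. *A lower bound for all sizes.* Put $\Lambda=\log(edK)$. We claim that
$$\mathfrak H_{\rm SI}\ge c\min\{\sigma\sqrt\Lambda,1\}\,\frac\ell\Lambda.\tag{7}$$

Suppose first that $K$ exceeds a large universal constant. Apply Lemma 4 with $\alpha=1/10$ and $r=\lceil2\Lambda\rceil$. Draw all $dK$ coordinates independently from $\nu_0$, or all from $\nu_1$, and multiply them by $\gamma=\min\{\sigma\sqrt r,1\}/5$. By (S1) with $d'=dK$, the mixtures are within
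$$dK\Big(\frac{\gamma\sqrt e}{\sigma\sqrt{r+1}}\Big)^{r+1}\le dKe^{-r}\le\frac14.$$
Since $B\le\sqrt{eK}$, the bounds (4) verify Lemma 3 with $v=0$ and separation $\gamma h\ge c\gamma\ell/r$. This gives (7).

For bounded $K$, start from a paired record $(X,S)$ with parameter $\vartheta$. Draw $A$ uniformly, keep the sign if $A=1$, and reverse it otherwise. This local operation produces a $K$-arm record with $F=d^{-1}\sum_j|\vartheta_j|$. So (S2) gives (7).

3. *Few arms.* Here $L\le\Lambda\le2L$ and $\sigma^2L\le1$. Inequality (7) gives $\mathfrak H_{\rm SI}\ge c\sigma\ell/\sqrt L$.

4. *Many arms: reductions.* If $K>\sqrt d$, then $\Lambda\le3\ell$. If $K$ is bounded by a constant depending on $\eta$, then so is $d$, and again $\Lambda\le C\ell$. In both cases (7) suffices.

Assume therefore that $K$ is large and $L^{2+\eta}\le K\le\sqrt d$. We may also assume $\sigma^2\ell\le1$. Otherwise increase $n$ until $\sigma^2\ell\in[1/2,1]$, which cannot increase minimax length.

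5. *Many arms: priors.* Use (6) with $\alpha=\eta/30$, and put $D=\lceil8L\rceil$. Then
$$D^2B\le CK^{2/(2+\eta)+0.3\eta}=o(K).$$
So Lemma 5 applies with $N=K$.

Draw a vector from $\pi_0$ or $\pi_1$, and add independent $G'$ noise to each coordinate. Call the result $x$, and set $\theta_j=\gamma x$, with $\gamma$ as in Lemma 6. Since $\|x\|_\infty\le5h/4\le\sqrt\ell/2$, these rows are admissible. The noise changes the maximum by at most $h/4$. The expectation conditions of Lemma 3 therefore hold with $v=\gamma h/4$ and separation
$$\gamma h/2\ge c\sigma\sqrt\ell.$$

6. *Many arms: proximity.* Fix the other rows, and take the sensing experiment of Lemma 6. Its law under $(\nu_q*G')^{\otimes K}$ is a polynomial $\sum_sq^s\mathcal P_s$. Lemma 8 and Cauchy's formula on $|z|=2$ give $\|\mathcal P_s\|\le30\cdot2^{-s}$. By Lemma 5, the two sensing mixtures are within $30\cdot2^{-D}\le1/(8d)$.

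Because $n\ge t\ge d^2K^2\ell$ and $d\ge K^2$, each of the two simulation errors is at most
$$\frac{2(K\sqrt\ell)^3}n\le\frac{2\sqrt\ell}{Kd}\le\frac1{16d}.$$
The two private mixtures over row $j$ are thus within $1/(4d)$. Lemma 3 yields $\mathfrak H_{\rm SI}\ge c\sigma\sqrt\ell$. ∎

### Proof of Theorem 2

The upper bound follows from Proposition 1, as in step 1 above. For $K$ bounded by a constant depending on $\eta$, the lower bound follows from Theorem 1. Assume that $K$ is large, and fix a PC protocol.

1. *Poorly measured directions.* Fix a stratum $j$. For a reference parameter $\theta^0$, put $J_i(\theta^0)=\int\psi_i\psi_i^\top dP_i^0$, and let $J=\sum_iJ_i(0)$. By (5), $J_{aa}\le\sigma^{-2}$. Every admissible record law dominates half the uniform law, so $J_i(\theta^0)\preceq2J_i(0)$.

The matrix $\Sigma=(I+\sigma^2J)^{-1}$ satisfies $\Sigma\preceq I$ and $\Sigma_{aa}\ge1/(1+\sigma^2J_{aa})\ge1/2$. Apply (BT) to the normalized columns of $\Sigma^{1/2}$. This gives a set $T$ with $|T|\ge c_0K$ and $\Sigma_{TT}\succeq c_0I$, for a universal $c_0>0$.

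For $x\in\mathbb R^T$, define $Ex=\Sigma_{\cdot T}\Sigma_{TT}^{-1}x\in\mathbb R^K$. Then $(Ex)_T=x$ and
$$\|Ex\|_2^2+\sigma^2(Ex)^\top J(Ex)=x^\top\Sigma_{TT}^{-1}x\le\|x\|_2^2/c_0.\tag{8}$$

2. *Priors.* Put
$$D=\lceil K^{1/2-\eta}\rceil,\qquad r=\lceil4L/D+2\ell\rceil.$$
Since $D\ell\le C\sqrt K\le CL$, we have $r\le CL/D$. Take the pair from Lemma 4 with $\alpha=\eta/5$. Then $D^2B=O(K^{1-\eta})$, so Lemma 5 applies with $N=|T|$.

Draw $x$ from $\pi_0$ or $\pi_1$, and set
$$\theta_j=\gamma Ex-\tfrac14\mathbf 1_{T^c},\qquad \gamma=c_1\sigma\sqrt r.$$
Choose $c_1=c_1(\eta)$ so small that $2e^3c_1^2\le c_0$ and $\|\gamma Ex\|_\infty\le1/8$ on $[-1,1]^T$. This is possible by (8), because $\sigma^2Kr\le C\sigma^2KL\le C$.

The row is then admissible, and its maximum is $\gamma\max_{a\in T}x_a$. The expectation conditions of Lemma 3 hold with $v=0$ and separation
$$\gamma h\ge\frac{c\sigma\ell}{\sqrt r}\ge c\sigma\sqrt{\frac DL}.$$

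3. *Proximity.* Fix the other rows. The coefficient $\mathcal P_s$ in Lemma 5 is a sum over sets $\Omega\subseteq T$ of size $s$. Each term integrates $x_\Omega$ against $\Delta=(\nu_1-\nu_0)^{\otimes\Omega}$ and the other coordinates against $\nu_0$.

Fix those other coordinates, and take $x_\Omega=0$ as the reference parameter $\theta^0$. By (8), the displacement $u=\gamma Ex_\Omega$ satisfies $u^\top Ju\le c_1^2rs/c_0$. Messages are independent, so Cauchy–Schwarz bounds the squared norm of the term by
$$\iint\prod_i\big(1+u^\top J_i(\theta^0)u'\big)\,\Delta(dx_\Omega)\,\Delta(dx'_\Omega).$$

The measure $\Delta$ has norm at most $2^s$ and annihilates all polynomials of degree below $rs$. Moreover,
$$\sum_i|u^\top J_i(\theta^0)u'|\le2c_1^2rs/c_0\le e^{-3}rs.$$
Expanding the product by degree therefore bounds the double integral by
$$4^s\sum_{i\ge rs}\frac{(e^{-3}rs)^i}{i!}\le4^se^{-2rs}.$$
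It follows that $\|\mathcal P_s\|\le(2Ke^{-r})^s\le e^{-rs/2}$, and
$$\sum_{s>D}\|\mathcal P_s\|\le e^{-rD/2}\le e^{-2L}\le\frac1{4d}.$$
Lemma 3 gives $\mathfrak H_{\rm PC}^2\ge c\sigma^2K^{1/2-\eta}/L$. ∎

### Proof of Theorem 3

With arbitrary stratum probabilities, (1) gives $\theta_{ja}=dp_j(2\mu_{ja}-1)$, and still $V=(1+F)/2$. Proposition 1 supplies the upper bounds. The lower bounds hold because uniform strata form a submodel.

For Bayes accuracy, treat the $2K$ classes as arms and set $S=1$. Then $F$ equals $2K$ times the Bayes accuracy. Proposition 1, used as in step 1 of the proof of Theorem 1, gives the upper bounds.

Conversely, take a $K$-arm signed record. Let $S'$ equal $S$ or $1$ with equal probability, and use $(A,S')$ as the class label. This local operation produces the masses
$$\frac{1+s(1+\theta_{ja})/2}{2dK},$$
whose Bayes accuracy is $(3+F(\theta))/(4K)$. The lower bounds of Theorem 1 therefore transfer with a factor of order $K^{-2}$. ∎

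## References

[S] The source manuscript, on finite-resource precision for first-best welfare in a locally private two-arm randomized trial.

J. Acharya, C. Canonne, C. Freitag and H. Tyagi. Test without trust: optimal locally private distribution testing. AISTATS, 2019.

A. Andoni, H. Nguyen, Y. Polyanskiy and Y. Wu. Tight lower bound for linear sketches of moments. ICALP, 2013.

K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.

J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 1987.

J. Bruck and R. Smolensky. Polynomial threshold functions, AC⁰ functions, and spectral norms. *SIAM J. Comput.*, 1992.

C. Butucea and Y. Issartel. Locally differentially private estimation of nonlinear functionals of discrete distributions. arXiv:2107.03940, 2021.

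T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

Y. Issartel. Functional estimation under local differential privacy: general lower bounds and applications to entropy and power sums. arXiv:2611.25063, 2026.

W. Kong, G. Valiant and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.

J. Lee, W. Kong, A. Pacchiano, V. Muthukumar and E. Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451, 2023.

O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.

S. Shalev-Shwartz. Online learning and online convex optimization. *Found. Trends Mach. Learn.*, 2012.

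Y. Shi and Y. Zhu. Quantum communication complexity of block-composed functions. *Quantum Inf. Comput.*, 2009.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
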